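# A Hall–Li Theorem with Optimal Exponents for Log-Concave Covariates, with Application to D-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-supervised D-learning reduces dimension by projecting on the least squares direction. This is justified when the conditional mean of the covariates given the true index is linear. Hall and Li showed that such linearity holds approximately for most directions in high dimension. The bounds of Steinberger and Leeb extend this to $k=o(\log p)$ indices among $p$ covariates. We determine the worst-case rates, up to logarithmic factors, for isotropic log-concave covariates and a uniformly random $k$-dimensional index space with $k\le p/2$. The mean squared departure from linearity is $k^2/p$. The normalized squared component of the least squares slope outside the index space, maximized over all links, is $k/p$. For $k\le p/\mathrm{polylog}(p)$, the conditional covariance is constant up to $\sqrt{k/p}$ in operator norm. Under a Poincaré inequality and a density bound, and for $k\le c\sqrt p$, we remove the logarithms from the first rate and identify its leading term. Consequently, for most index directions and every Lipschitz link with one sign change and correlation with the index bounded away from zero, a threshold on the population D-learning index has regret at most $\mathrm{polylog}(p)/p$.

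**KEYWORDS** Direct learning, Linearity condition, Log-concave distribution, Single-index model, Sufficient dimension reduction

## 1 | INTRODUCTION

Precision medicine seeks an individualized treatment regime (ITR) that assigns treatment from a patient's covariates [1]. An ITR can be estimated by outcome regression [2], by weighted classification [3], or by D-learning [4], which regresses a modified outcome on the covariates. Linear D-learning is easy to compute and to interpret, but the true treatment effect is seldom linear.

Li, Zhang and Zhou [5] use unlabeled covariates to improve D-learning under such misspecification. Like other semi-supervised methods [6,7], theirs imputes the outcome by smoothing on a projection. Its distinctive feature is that it does not search for the projection. It uses the least squares direction, and it is stated to be asymptotically optimal in a single-index model with any link. This raises a basic question. How far is the least squares direction from the true index?

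The two are parallel if the conditional mean of the covariates given the index is linear [8,9]. This *linearity condition* also underlies sliced inverse regression [10], and second-order methods add a *constant variance condition* [11]. Linearity in all directions forces an elliptical distribution [12]. The standard defense of the condition is the theorem of Hall and Li [13], which says that it holds approximately for most directions when the number $p$ of covariates is large. Leeb [14] added the conditional variance. Steinberger and Leeb [15] gave explicit bounds for $k$ indices, which tend to zero when $k=o(\log p)$.

Related results bound the bias of least squares for independent covariates and particular classes of links [16]. Much more is known about the marginal law of a random projection [17–20]. The linearity condition, however, concerns all $p-k$ remaining coordinates given the projection.

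In this paper we find the optimal exponents in the Hall–Li theorem for all log-concave distributions. The total departure from linearity is small until $k$ is about $\sqrt p$. The quantity that governs the bias of least squares, and the departure from constant variance, remain small until $k$ is nearly proportional to $p$. Exponential covariates show that none of these exponents can be improved. For a second class of distributions, which need not be log-concave, we obtain an expansion without logarithms. Its leading term is determined by multivariate skewness.

Section 2 defines the quantities of interest and Section 3 states the main results. Section 4 gives matching lower bounds. Section 5 returns to D-learning, and Section 6 discusses limitations. The proofs are in the Supporting Information.

## 2 | METHODOLOGY

### 2.1 | Preliminaries

Let $X\in\mathbb R^p$, $p\ge3$, be the covariates, $A\in\{-1,1\}$ a treatment randomized with probability $1/2$, and $Y$ the outcome. The conditional treatment effect is $\tau(X)=E[2AY\mid X]$. The regret of an ITR $d$, relative to the best of all ITRs, is $E[|\tau(X)|\,I\{d(X)\ne\operatorname{sign}\tau(X)\}]$.

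Least squares is affine equivariant, so we standardize $X$ to be *isotropic*, meaning $EX=0$ and $EXX^T=I$. The population D-learning slope is then $\beta_0=E[X\tau(X)]$. We call $X$ *log-concave* if its density is $e^{-U}$ with $U$ convex, possibly infinite. Examples are the uniform law on any convex body and linear images of independent normal, logistic or exponential variables.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The positive constants $c,C,p_0$ are universal unless stated otherwise. The symbol $L_p$ stands for $(\log p)^C$. All of these may change between appearances.

### 2.2 | Measuring the Failure of Linearity

Let $B$ be a $p\times k$ matrix with orthonormal columns, $1\le k<p$. Put $S=B^TX$, $P=BB^T$ and $P^\perp=I-P$. For fixed $B$, define
$$e_B=E[X\mid S]-PX,\qquad N_B=E[e_Be_B^T],\qquad D_B=\operatorname{Var}(X\mid S)-P^\perp .$$
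The linearity condition says $e_B=0$. Given linearity, the constant variance condition says $D_B=0$. The papers [13–15] study $|e_B|$, whose mean square is $\operatorname{tr}N_B$.

The operator norm of $N_B$ has an exact statistical meaning. If $\tau(X)=g(B^TX)$, then $u^TP^\perp\beta_0=\operatorname{Cov}\{u^Te_B,g(S)\}$ for every vector $u$. The Cauchy–Schwarz inequality and its equality case give
$$\sup_g\frac{|P^\perp\beta_0|^2}{\operatorname{Var}g(S)}=\|N_B\|, \tag{1}$$
where $g$ ranges over all nonconstant square-integrable links.

From now on $B$ is uniformly distributed and independent of $X$. Conditioning on $S$ includes conditioning on $B$, and $N_B$ is a random matrix. By Markov's inequality, a bound on $E\|N_B\|$ gives a large set of index spaces on which (1) is small for all links at once.

**Remark 1.** Discrete covariates must be excluded. If $X$ takes finitely many values, then $S$ determines $X$ for almost every $B$, and $N_B=P^\perp$.

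## 3 | THEORETICAL RESULTS

**Assumption 1.** (i) $EX=0$ and $E|X|^2=p$. (ii) For some $\kappa\ge1$, the Poincaré inequality $\operatorname{Var}F(X)\le\kappa E|\nabla F(X)|^2$ holds for all locally Lipschitz $F$. (iii) For some $M\ge3$, $X$ has a density bounded by $M^p$.

Independent standardized coordinates with a common density bound and Poincaré constant satisfy Assumption 1 with $\kappa,M$ free of $p$. So do their rotations.

Three lemmas precede the main theorems. Let $K_m$ be the $m$th cumulant tensor of $X$. Let $K_m[B^j]$ be the result of applying $B^T$ in $j$ of its slots. Let $\mathbb Q$ be the law of $(B,s)$ with $s\sim N(0,I_k)$ independent of $B$, and put $\|F\|_q=(E_{\mathbb Q}|F|^q)^{1/q}$.

**Lemma 1.** *Under Assumption 1, $|K_m[u]|\le(\kappa m)^{Cm}$ for all unit vectors $u$ and $m\ge2$. If $p\ge p_0$, $k\le\sqrt p$, $3\le m\le p$, $1\le j\le m$ and $q\ge2$, then*
$$\|K_m[B^j]\|_q\le(\kappa mq)^{Cm}\left\{p(k/p)^j+(k/p)^{\lceil j/2\rceil}\right\}^{1/2}.$$

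Define the Hermite tensors by $e^{t^Ts-|t|^2/2}=\sum_j\langle H_j(s),t^{\otimes j}\rangle/j!$. Let $f_B$ be the density of $S$ given $B$, and let $\varphi$ be the standard normal density on $\mathbb R^k$. Put $J=\lceil300\log p\rceil$ and $r=c_0\sqrt{p/\kappa}$, where $c_0$ is a sufficiently small universal constant. For $\psi(x)\in\{1,x,xx^T\}$, set
$$\ell_\psi=E[\psi(X)\mid S=s]\,\frac{f_B(s)}{\varphi(s)}\,I(|s|^2\le r),\qquad
\tilde\ell_\psi=\sum_{j\le J}\frac1{j!}\big\langle E[\psi(X)\otimes H_j(S)\mid B],H_j(s)\big\rangle .$$

**Lemma 2.** *Under Assumption 1, suppose that $p\ge p_0$, $\kappa\le\sqrt p$ and $k\log M\le c_0r$. Then $\|\ell_\psi-\tilde\ell_\psi\|_2\le p^{-100}$. Moreover, for every measurable set $\mathcal E$,*
$$\mathbb P\{(B,S)\in\mathcal E\}\le C\,\mathbb Q(\mathcal E)^{1/2}+p^{-100}. \tag{2}$$

For a covariance matrix $\Sigma$, write $\Sigma^\theta=\Sigma-\Sigma\theta\theta^T\Sigma/(\theta^T\Sigma\theta)$. This is the conditional covariance of a normal vector given its projection on $\theta$.

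**Lemma 3.** *Let $X$ be centered and log-concave with covariance $I/2\preceq\Sigma\preceq2I$, and let $p\ge p_0$. Let $\theta$ be an independent uniform unit vector and $S=\theta^TX$. With probability at least $1-p^{-40}$,*
$$\left|E[X\mid S]-\frac{\Sigma\theta\,S}{\theta^T\Sigma\theta}\right|+\big\|\operatorname{Var}(X\mid S)-\Sigma^\theta\big\|\le\frac{L_p}{\sqrt p}.$$

**Remark 2.** Lemma 2 reduces conditional moments to $O(\log p)$ ordinary moments, without smoothness of the density. Lemma 1 controls those moments. The use of two independent copies of $X$ in Lemma 2 follows [13,14,20]. Iterating the Poincaré inequality along polynomials with centered derivatives, as in Lemma 1, is also a known device [21]. To reach large $k$, we apply Lemma 3 to one index at a time. This is a noiseless, discrete analogue of Eldan's stochastic localization [22], and it relies on Klartag's bound for the Poincaré constant [23].

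**Theorem 1.** *Let $X$ be isotropic and log-concave. For all $1\le k<p$,*
$$E\operatorname{tr}N_B\le L_p\,\frac{k^2}{p},\qquad E\|N_B\|\le L_p\,\frac kp .$$
*If $k\le p/L_p$, then also*
$$E\|D_B\|^2\le L_p\,\frac kp .$$

Let $X'$ be an independent copy of $X$. Put $\gamma_1=E(X^TX')^3$, which is Mardia's skewness [24], and $\gamma_2=\big|E[|X|^2X]\big|^2$. Define the vector
$$Q_B(s)=\tfrac12P^\perp\big\langle K_3[B^2],\,ss^T-I_k\big\rangle .$$

**Theorem 2.** *Let $X$ be isotropic and satisfy Assumption 1. There are $c,C>0$, depending only on $(\kappa,M)$, such that for $1\le k\le c\sqrt p$,*
$$E|e_B-Q_B(S)|^2\le C\,\frac{k^3}{p^2},\qquad
\left|(E\operatorname{tr}N_B)^{1/2}-\frac{\{k(k+1)\gamma_1+k\gamma_2\}^{1/2}}{\sqrt2\,p}\right|\le C\,\frac{k^{3/2}}p .$$
*In particular, $E\operatorname{tr}N_B\le Ck^2/p$. If the third moments of $X$ vanish, then $E\operatorname{tr}N_B\le Ck^3/p^2$.*

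**Remark 3.** Compared with [15], the admissible number of indices grows from $o(\log p)$ to $o(\sqrt p)$ in Theorem 2. For the operator norms in Theorem 1, it grows to $p/\mathrm{polylog}(p)$. The hypotheses are not nested. The moment conditions of [14,15] allow polynomial tails, which ours do not. Theorem 1 needs no condition on the dependence among covariates beyond log-concavity.

## 4 | EXAMPLES

### 4.1 | Matching Lower Bounds

**Theorem 3.** *Let $1\le k\le p/2$.*

*(a) If $X$ has independent standardized exponential coordinates, then $E\operatorname{tr}N_B\ge ck^2/p$ and $E\|N_B\|\ge ck/p$. If $k\le p/L_p$, then also $E\|D_B\|^2\ge ck/p$.*

*(b) If $X$ is uniform on $[-\sqrt3,\sqrt3]^p$, then $E\operatorname{tr}N_B\ge ck^3/p^2$.*

Both distributions are log-concave and satisfy Assumption 1 with universal constants. Hence Theorem 1 is sharp up to logarithms, and the two upper bounds on $E\operatorname{tr}N_B$ in Theorem 2 are sharp up to constants.

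### 4.2 | A Cubic Link

Let $X$ be as in (b), and let $\tau(X)=(\alpha^TX)^3$ with $|\alpha|=1$. The fourth cumulant of each coordinate is $-6/5$, so
$$\beta_0=3\alpha-\tfrac65(\alpha_1^3,\ldots,\alpha_p^3)^T .$$
This is parallel to $\alpha$ exactly when the nonzero entries of $\alpha$ have equal modulus. The simulations of [5] use uniform covariates and directions of this kind. For other directions, $\tau$ is not a function of $\beta_0^TX$ plus an affine function. The optimality statement in Remark 4 of [5] therefore does not hold exactly for every single-index model. We next show that it holds approximately for most directions.

## 5 | EXTENSIONS

### 5.1 | Efficiency and Regret of D-Learning

Let $\mathbf X=(1,X^T)^T$ and $EY^4<\infty$. The imputation function $\nu$ of [5] is $m=E[\tau\mid\beta_0^TX]$ plus the least squares fit of $\tau-m$ on $\mathbf X$. The asymptotic covariance derived there is $\Omega_\nu=E[\mathbf X\mathbf X^T(2AY-\nu)^2]$. Its benchmark is $\Omega_\tau$, the same matrix with $\nu$ replaced by $\tau$.

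**Corollary 1.** *Let $X$ be isotropic and log-concave, and let $0<\eta<1$. Put $\omega=L_p/(\eta p)$, or $\omega=C/(\eta p^2)$ if $X$ is uniform on a cube. There is a set of unit vectors of probability at least $1-\eta$, depending only on $\eta$ and the law of $X$, with the following property. For every $\alpha$ in this set and every square-integrable $\tau(X)=g(\alpha^TX)$ with $\rho=\operatorname{Corr}\{\tau(X),\alpha^TX\}\ne0$:*

*(a) The squared tangent of the angle between $\beta_0$ and $\alpha$ is at most $\omega/\rho^2$.*

*(b) If $g$ is Lipschitz, then $\|\Omega_\nu-\Omega_\tau\|\le C\operatorname{Lip}(g)^2\,\omega/\rho^2$.*

*(c) If in addition $(s-s_0)g(s)$ does not change sign for some $s_0$, then some threshold rule on $\beta_0^TX$ has regret at most $C\operatorname{Lip}(g)\,\omega/\rho^2$.*

The threshold in (c) is in general not the one given by the least squares intercept.

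### 5.2 | Inverse Regression

Fix $B$, and suppose that a response $Y$ is independent of $X$ given $B^TX$. Then $P^\perp E[X\mid Y]=E[e_B\mid Y]$, so
$$P^\perp\operatorname{Var}(E[X\mid Y])P^\perp\preceq N_B .$$
Under Theorem 1, the population matrix of sliced inverse regression therefore has norm at most $L_pk/p$ on the complement of the index space. This holds for most $B$ and all such responses.

## 6 | DISCUSSION

For log-concave covariates, the Hall–Li phenomenon has two scales. The whole vector of conditional means is nearly linear up to about $\sqrt p$ indices. Each normalized linear combination of it is nearly linear, and the conditional covariance is nearly constant, up to almost $p$ indices. The second scale is the one that governs least squares.

These are population results for typical directions in standardized coordinates. They do not cover every direction, as Section 4.2 shows when $\alpha$ has only two nonzero entries of unequal modulus. We have not optimized the powers of $\log p$. We also have not determined whether the rate $k^3/p^2$ for symmetric covariates persists beyond $k\asymp\sqrt p$.

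## SUPPORTING INFORMATION

### S1 | Known Facts

**(F1)** Under Assumption 1(ii), every 1-Lipschitz function $F$ of $X$ or of $(X,X')$ satisfies $\mathbb P(|F-EF|>t)\le Ce^{-ct/\sqrt\kappa}$ [25].

**(F2)** An isotropic log-concave vector satisfies Assumption 1 with $\kappa\le C\log p$ [23] and $M\le C\sqrt p$ [26]. Its norm and its affine functions have $L^q$ norms at most $Cq$ times their $L^2$ norms. Its two-dimensional marginals have densities at most $Ce^{-c|x|}$ [26].

**(F3)** If $F(B,s)$ is a vector-valued polynomial of degree at most $d\le p$ in each argument, then $\|F\|_q\le q^{Cd}\|F\|_2$ for $q\ge2$.

To see this, regard $B$ as the first $k$ columns of a Haar element of $SO(p)$. That group has logarithmic Sobolev constant at most $C/p$ [27]. Let $T_t$ be the semigroup generated by $p^{-1}$ times its Laplacian plus the Ornstein–Uhlenbeck operator in $s$. By Gross's theorem [28], $T_t$ contracts $L^2$ into $L^q$ at $t=C\log q$. The polynomials in question form an invariant space. On it, the Laplacian has eigenvalues of modulus at most $d(p+d)$, so the generator has eigenvalues of modulus at most $Cd$. Now write $F=T_t(T_{-t}F)$.

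**(F4)** The following hold for symmetric $p\times p$ matrices.

(a) For fixed $T_i$ and independent standard normal $g_i$, $\mathbb P(\|\sum g_iT_i\|>t)\le2p\exp\{-t^2/(2\|\sum T_i^2\|)\}$ [29].

(b) Consider a martingale started at zero whose differences and predictable quadratic variation have norm at most one. Its largest eigenvalue exceeds $t$ with probability at most $p\exp\{-t^2/(2+2t/3)\}$ [30].

(c) Put $[U]_q=\{E\operatorname{tr}(U^2)^{q/2}\}^{1/q}$ for $q\ge2$. If $E[V\mid U]=0$, then $[U+V]_q^2\le[U]_q^2+(q-1)[V]_q^2$ [31].

We also use the relation between moments and cumulants. Let $\Lambda(t)=\log Ee^{t^TX}$, which is finite near zero by (F1), and let $\Sigma=\operatorname{Var}X$. Differentiating $\exp\{\Lambda(w+Bt)-|t|^2/2\}$ at zero gives
$$E[X^{\otimes b}\otimes H_j(S)\mid B]=\sum_{\text{partitions}}\ \bigotimes_{\text{blocks}}K_m[B^i]. \tag{3}$$
The sum is over partitions of $b$ *free* slots and $j$ *projected* slots. Here $m$ is the size of a block and $i$ is its number of projected slots. Singleton blocks vanish. A block with $m=i=2$ is to be read as $B^T\Sigma B-I_k$.

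### S2 | Proof of Lemma 1

Define the Appell tensors by $e^{t^Tx-\Lambda(t)}=\sum_j\langle\mathcal A_j(x),t^{\otimes j}\rangle/j!$. For $j\ge1$ and a symmetric tensor $T$,
$$E\mathcal A_j(X)=0,\qquad \partial_i\langle T,\mathcal A_j\rangle=j\langle T[e_i],\mathcal A_{j-1}\rangle,$$
where $e_i$ is the $i$th coordinate vector. The Poincaré inequality and induction give $E\langle T,\mathcal A_j(X)\rangle^2\le\kappa^j(j!)^2|T|^2$. By duality,
$$|E[F(X)\mathcal A_j(X)]|\le\kappa^{j/2}j!\,\{\operatorname{Var}F(X)\}^{1/2}. \tag{4}$$
The tensor on the left is the $j$th derivative at zero of $E[F(X)e^{t^TX-\Lambda(t)}]$.

For $F=u^Tx$, this function is $u^T\nabla\Lambda$, and $\operatorname{Var}F\le\kappa$. This proves the first claim.

For $F=|x|^2$, the function is $\Delta\Lambda+|\nabla\Lambda|^2$, and $\operatorname{Var}F\le4\kappa p$. The $j$th derivative of $|\nabla\Lambda|^2$ is a sum of at most $2^j$ tensors $\sum_iK_a[e_i]\otimes K_b[e_i]$ with $a+b=j+2$. Each is a product of two matrices of rank at most $p$, whose operator norms are bounded by the first claim. Its Euclidean norm is therefore at most $\sqrt p\,\{\kappa(j+2)\}^{C(j+2)}$.

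Let $\operatorname{tr}^a$ denote contraction of $a$ pairs of slots. The $j$th derivative of $\Delta\Lambda$ at zero is $\operatorname{tr}K_{j+2}$, which is now bounded by (4). Each further contraction multiplies the norm by at most $\sqrt p$. Thus, for $m\ge3$,
$$|\operatorname{tr}^aK_m|^2\le(\kappa m)^{Cm}p^{\max(a,1)},\qquad 0\le a\le m/2. \tag{5}$$

Let $G$ be $p\times k$ with independent $N(0,1/p)$ entries. Write $G=BR$, where $R=(G^TG)^{1/2}$ is independent of $B$. For $k\le\sqrt p$ and $p\ge p_0$, we have $\mathbb P(R\succeq I/2)\ge1/2$. Hence
$$E|K_m[B^j]|^2\le2\cdot4^j\,E|K_m[G^j]|^2 .$$
Wick's formula writes the last expectation as a sum over at most $(2j)^j$ pairings. Consider a pairing with $a$ pairs inside each of the two copies of $K_m$. It leaves at most $j-a$ free column indices, so it contributes at most $p^{-j}k^{j-a}|\operatorname{tr}^aK_m|^2$. Since $a\le j/2$, (5) proves the case $q=2$. The general case follows from (F3). ∎

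### S3 | Proof of Lemma 2

Put
$$c_j=E[\psi(X)\otimes H_j(S)\,I(|S|^2\le r)\mid B],\qquad \chi_j=E|c_j|^2/j!,\qquad \mathcal K(z)=\sum_j\chi_jz^j .$$
We show that $\mathcal K$ is uniformly close on $[0,1]$ to a polynomial of degree $J$. Since the $\chi_j$ are nonnegative, this will force their tail to be small.

*Step 1: a formula for $\mathcal K$.* Let $\Gamma$ be the Gram matrix of $(X,X')$ divided by $p$. Let $W$ be the Gram matrix of $(s,s')$. A $k\times2$ block $U$ of a Haar orthogonal matrix has density
$$(2\pi)^{-k}\prod_{i=2}^{k+1}(p-i)\,\det(I-U^TU)^{(p-k-3)/2}$$
on $\{U^TU\prec I\}$ [32]. Given $(X,X')$, the pair $(B^TX,B^TX')$ has the law of $U(p\Gamma)^{1/2}$. Its density is therefore $\lambda(W)\varphi(s)\varphi(s')$, where
$$\lambda(W)=c_{p,k}(\det\Gamma)^{-k/2}\det(I-\Gamma^{-1}W/p)^{(p-k-3)/2}e^{\operatorname{tr}W/2}$$
for $W\prec p\Gamma$, and $\lambda=0$ otherwise. Here $c_{p,k}\le1$.

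For $0\le z<1$, Mehler's formula says that $\varphi(s)\varphi(s')\sum_jz^j\langle H_j(s),H_j(s')\rangle/j!$ is the density of two standard normal vectors with cross-covariance $zI_k$. The series converges uniformly on compact sets. Let $(s,s')$ have this law, independently of $(X,X')$. Then
$$\mathcal K(z)=E\big[\langle\psi(X),\psi(X')\rangle\,\lambda(W)\,I_r\big],\qquad I_r=I(|s|^2\le r,\ |s'|^2\le r). \tag{6}$$
By (F1), $\langle\psi(X),\psi(X')\rangle$ has $L^4$ norm at most $Cp^2$.

*Step 2: atypical pairs.* Applying (F1) to $|X|$, $|X'|$ and $|X\pm X'|$ gives
$$\mathbb P(\|\Gamma-I\|>t)\le Ce^{-ct\sqrt{p/\kappa}},\qquad0\le t\le1. \tag{7}$$
Let $\mathcal G=\{\|\Gamma-I\|\le1/2\}$.

Suppose that $\Gamma$ has an eigenvalue at most $t^2\le1$. Then one of the two vectors, say $X'$, is within $\sqrt{2p}\,t$ of the segment $[-X,X]$. This neighborhood is covered by $2+|X|/(t\sqrt p)$ balls of radius $3t\sqrt p$. Each ball has probability at most $(CMt)^p$. The event therefore has probability at most $(CM^2t)^{p-1}$, and integration gives $E(\det\Gamma)^{-k}\le M^{Ck}$.

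We have $\lambda I_r\le e^r(\det\Gamma)^{-k/2}$. By Hölder's inequality, the contribution of $\mathcal G^c$ to (6) is at most
$$Cp^2\exp\big(r+Ck\log M-c\sqrt{p/\kappa}\big)\le Cp^2e^{-r},$$
provided $c_0$ is small.

*Step 3: typical pairs.* On $\mathcal G$, fix $W\succeq0$. The formula for $\lambda(wW)$ is analytic in the complex disc $|w|\operatorname{tr}W\le40r$. Expanding the logarithm of the determinant gives
$$\log|\lambda(wW)|\le C(k+r)\|\Gamma-I\|+Cr(k+r)/p .$$
Since $k\le r\le\sqrt p$, it follows that $|\lambda(wW)|\le\Xi:=Ce^{Cr\|\Gamma-I\|}$. By (7), $E[\Xi^2;\mathcal G]\le C$ if $c_0$ is small.

The coefficient $\lambda_i(W)$ of $w^i$ is a homogeneous polynomial of degree $i$ in $W$. Cauchy's estimate gives $|\lambda_i(W)|\le\Xi\{\operatorname{tr}W/(40r)\}^i$. When $I_r=1$, we have $\operatorname{tr}W\le2r$, so
$$\Big|\lambda-\sum_{i\le J}\lambda_i\Big|\le\Xi\,20^{-J}.$$
Also $\mathbb P(I_r=0)\le Ce^{-cr}$, because $k\le c_0r$. By Cauchy–Schwarz, the expectation over $(s,s')$ of $(1-I_r)\sum_{i\le J}|\lambda_i|$ is at most $\Xi\,p^{CJ}e^{-cr}$.

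By Wick's formula, the expectation of $\lambda_i(W)$ over $(s,s')$ is a polynomial in $z$ of degree at most $i$. Hence there is a polynomial $\mathcal K_J$ of degree at most $J$ with
$$\sup_{0\le z<1}|\mathcal K(z)-\mathcal K_J(z)|\le Cp^2\big(20^{-J}+p^{CJ}e^{-cr}\big)\le Cp^2\,20^{-J}. \tag{8}$$
The last step uses $r\ge c_0p^{1/4}$ and $p\ge p_0$. Monotone convergence extends (8) to $z=1$. For $\psi=1$, Step 2 and the bound $\lambda I_r\le\Xi$ on $\mathcal G$ also give $\mathcal K(1)\le C$.

*Step 4: positivity.* Put $n=J+1$, and consider the functional
$$F\mapsto\sum_{i=0}^n(-1)^{n-i}\binom niF(i/n).$$
It annihilates $\mathcal K_J$, and its value is at most $2^n\sup|F|$. By inclusion–exclusion, its value at $z^j$ is the probability that $j$ uniform draws from $n$ objects include every object. This is zero for $j<n$ and at least $n!/n^n\ge e^{-n}$ for $j\ge n$. Applying the functional to $\mathcal K-\mathcal K_J$ gives
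$$\sum_{j>J}\chi_j\le Cp^2(2e)^{J+1}20^{-J}\le Cp^2e^{-J}\le Cp^{-298}. \tag{9}$$

For almost every $B$, the series $\sum_j\langle c_j,H_j\rangle/j!$ thus converges in $L^2(\varphi)$. Its sum equals $\ell_\psi$. Indeed, after multiplication by $\varphi$, the two functions have the same moments and entire Fourier transforms.

It remains to remove the indicator from $c_j$ for $j\le J$. The ratio $|S|^2/|X|^2$ has the $\mathrm{Beta}(k/2,(p-k)/2)$ law. Together with (F1), this gives $\mathbb P(|S|^2>r)\le Ce^{-cr}$. Removing the indicator therefore changes the truncated series by at most $p^{CJ}e^{-cr}$ in $L^2(\mathbb Q)$. With (9), this proves the first claim.

Finally, $\mathbb P\{(B,S)\in\mathcal E\}\le E_{\mathbb Q}[\ell_1;\mathcal E]+\mathbb P(|S|^2>r)$, and $\|\ell_1\|_2^2=\mathcal K(1)\le C$. This proves (2). ∎

### S4 | Proof of Lemma 3

Rescale $X$ so that $\operatorname{tr}\Sigma=p$. Then $I/4\preceq\Sigma\preceq4I$. By (F2), Lemmas 1 and 2 apply with $k=1$, $\kappa\le C\log p$ and $M\le C\sqrt p$.

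The following bounds hold together outside a set of $\mathbb Q$-probability at most $p^{-90}$.

1. $|K_m[\theta^i]|\le(L_pp^{-1/4})^i$ for $2\le i\le J$ and $\max(i,3)\le m\le i+2$. This is Lemma 1 with $q=\log p$ and Markov's inequality.
2. $|\theta^T\Sigma\theta-1|\le L_pp^{-1/2}$. The variance of $\theta^T\Sigma\theta$ is at most $C/p$, and (F3) applies.
3. $\|K_3[\theta]\|\le L_pp^{-1/2}$. Write $\theta$ as a normalized normal vector and use (F4a), noting that $\|\sum_iK_3[e_i]^2\|=\sup_{|u|=1}|K_3[u]|^2\le L_p$.
4. $|H_j(s)|\le L_p^j$ for $j\le J$, and $|\ell_\psi-\tilde\ell_\psi|\le1/p$ for the three choices of $\psi$.

Insert (3) into $\tilde\ell_\psi$, and measure matrices in operator norm. The blocks $\Sigma$ and $\Sigma\theta$ have norm at most four. Together they use at most two projected slots. Every other nonzero block with $i$ projected slots has norm at most $L_p^ip^{-\max(2,i)/4}$.

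A partition with $j$ projected slots that contains such a block thus contributes at most $L_p^jp^{-\max(2,j-2)/4}$. There are at most $(j+2)^{j+2}$ partitions. Summing over $1\le j\le J$, with $u=L_pp^{-1/2}$, gives
$$\ell_1=1+O(u),\qquad\ell_x=\Sigma\theta s+O(u),\qquad\ell_{xx^T}=\Sigma+\Sigma\theta\theta^T\Sigma\,(s^2-1)+O(u).$$

The conditional mean is $\ell_x/\ell_1$. The conditional covariance is $\ell_{xx^T}/\ell_1-\ell_x\ell_x^T/\ell_1^2$. These equal $\Sigma\theta s$ and $\Sigma-\Sigma\theta\theta^T\Sigma$, up to errors of size $L_pp^{-1/2}$. Bound 2 allows us to insert the denominator $\theta^T\Sigma\theta$. By (2), the exceptional set has true probability at most $p^{-40}$. ∎

### S5 | Proof of Theorem 1

Since $N_B\preceq I$, the first two claims are trivial when $k>p/L_p$. We may therefore assume $p\ge p_0$ and $k\le p/L_p\le p/2$, with any fixed power of the logarithm.

*Step 1: revealing one index at a time.* Let $\theta_1,\ldots,\theta_k$ be the columns of $B$. Let $\mathcal F_i$ be generated by $(\theta_j,\theta_j^TX)$ for $j\le i$, and let $\mathcal F_i^+$ also include $\theta_{i+1}$. Let $\Pi_i$ be the projection on the orthogonal complement of $\theta_1,\ldots,\theta_i$. Put
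$$\mu_i=E[X\mid\mathcal F_i],\qquad\Sigma_i=\operatorname{Var}(X\mid\mathcal F_i),\qquad D_i=\Sigma_i-\Pi_i .$$
Then $D_0=0$, $D_k=D_B$ and $e_B=\Pi_k\mu_k$.

Given $\mathcal F_i$, the vector $X-\mu_i$ is log-concave in the range of $\Pi_i$. The vector $\theta=\theta_{i+1}$ is an independent uniform unit vector in that space. Define $\zeta_i$ and $U_i$ by
$$\mu_{i+1}-\mu_i=\frac{\Sigma_i\theta\,\theta^T(X-\mu_i)}{\theta^T\Sigma_i\theta}+\zeta_i,\qquad\Sigma_{i+1}=\Sigma_i^\theta+U_i .$$
Given $\mathcal F_i^+$, the residual $\zeta_i$ is centered and uncorrelated with $\theta^TX$. This and the law of total variance give
$$\operatorname{Var}(\mu_{i+1}\mid\mathcal F_i^+)=\frac{\Sigma_i\theta\theta^T\Sigma_i}{\theta^T\Sigma_i\theta}+E[\zeta_i\zeta_i^T\mid\mathcal F_i^+],\qquad E[U_i\mid\mathcal F_i^+]=-E[\zeta_i\zeta_i^T\mid\mathcal F_i^+]. \tag{10}$$

Say that step $i$ *fails* if $|\zeta_i|+\|U_i\|>u$, where $u=L_pp^{-1/2}$. On $\{\|D_i\|\le1/2\}$, Lemma 3 in dimension $p-i$ bounds the probability of failure given $\mathcal F_i$ by $p^{-39}$. Call $\theta_{i+1}$ *good* if the probability of failure given $\mathcal F_i^+$ is at most $p^{-19}$. On the same event, $\theta_{i+1}$ is good with conditional probability at least $1-p^{-20}$.

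On that event, (F2) also gives $E[|\zeta_i|^4+\|U_i\|^2\mid\mathcal F_i^+]\le Cp^2$. Let $\hat U_i=U_i\,I(\text{step }i\text{ does not fail})$. By (10) and Cauchy–Schwarz, when $\|D_i\|\le1/2$,
$$E[|\zeta_i|^2\mid\mathcal F_i]\le2u^2,\qquad\text{and}\qquad\|E[\hat U_i\mid\mathcal F_i^+]\|\le3u^2\ \text{ if }\theta_{i+1}\text{ is good}. \tag{11}$$

*Step 2: the conditional covariance.* Let $q=\lceil\log p\rceil$. The matrix $\Sigma_i^\theta$ is a negative rank-one perturbation of $\Sigma_i$ with $\theta$ in its kernel. Hence its eigenvalues on the range of $\Pi_{i+1}$ interlace those of $\Sigma_i$ on the range of $\Pi_i$. Match each new eigenvalue that is at least one with its upper neighbor, and each other one with its lower neighbor. The matching is injective, so
$$\operatorname{tr}\{(\Sigma_i^\theta-\Pi_{i+1})^2\}^{q/2}\le\operatorname{tr}(D_i^2)^{q/2}. \tag{12}$$

Let $\mathcal S_i$ be the event that, for all $j<i$, $\|D_j\|\le1/2$, $\theta_{j+1}$ is good and step $j$ does not fail. Put $b_i=[D_iI(\mathcal S_i)]_q$. On $\mathcal S_{i+1}$,
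$$D_{i+1}=(\Sigma_i^\theta-\Pi_{i+1})+\big(\hat U_i-E[\hat U_i\mid\mathcal F_i^+]\big)+E[\hat U_i\mid\mathcal F_i^+].$$
Bound the right side on the larger event $\mathcal S_i\cap\{\|D_i\|\le1/2,\ \theta_{i+1}\text{ good}\}$, which belongs to $\mathcal F_i^+$. Using (F4c), (11), (12) and $p^{1/q}\le e$, we get
$$b_{i+1}\le\{b_i^2+q(2eu)^2\}^{1/2}+3eu^2 .$$
By induction, $b_i\le2eu\sqrt{qi}+3eu^2i$.

Put $w=e^{20}(2eu\sqrt{qk}+3eu^2k)$. Then $w\le L_p\sqrt{k/p}$, and our restriction on $k$ ensures $w\le1/2$. Markov's inequality gives $\mathbb P(\mathcal S_i,\ \|D_i\|>w)\le p^{-20}$. Now sum over the first time at which $\|D_i\|>w$, or $\theta_{i+1}$ is not good, or a step fails. This gives
$$\mathbb P\Big(\max_{i\le k}\|D_i\|>w\Big)\le p^{-17}. \tag{13}$$
Since $E\|D_k\|^4\le Cp^4$, the bound on $E\|D_B\|^2$ follows.

*Step 3: the conditional mean.* Given $B$, the sequence $\mu_i$ is still a martingale, because $B$ is independent of $X$. Hence
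$$N_B=\sum_{i<k}\Pi_k\,E[(\mu_{i+1}-\mu_i)(\mu_{i+1}-\mu_i)^T\mid B]\,\Pi_k .$$
We have $\Pi_k\Sigma_i\theta_{i+1}=\Pi_kD_i\theta_{i+1}$. On $\{\|D_i\|\le w\}$, we also have $\theta_{i+1}^T\Sigma_i\theta_{i+1}\ge1/2$. Thus (10) gives
$$N_B\preceq2\,\Pi_k\Big(\sum_{i<k}V_i\Big)\Pi_k+R,\qquad V_i=E\big[D_i\theta_{i+1}\theta_{i+1}^TD_i\,I(\|D_i\|\le w)\mid B\big].$$
The matrix $R\succeq0$ collects the terms in $\zeta_i$ on $\{\|D_i\|\le w\}$ and the whole increments on the complement. By (11), (13) and $E|\mu_i|^4\le Cp^2$, we have $E\operatorname{tr}R\le3ku^2\le L_pk/p$.

Since $\operatorname{tr}V_i\le w^2$, we obtain $E\operatorname{tr}N_B\le2kw^2+L_pk/p\le L_pk^2/p$.

For the operator norm, note that $V_i$ depends only on $\theta_1,\ldots,\theta_{i+1}$, and that
$$0\preceq V_i\preceq w^2I,\qquad E[V_i\mid\theta_1,\ldots,\theta_i]\preceq\frac{w^2}{p-i}\,I .$$
The conditional means of the $V_i/w^2$ sum to at most $I$, and so do their conditional variances. Applying (F4b) to the centered sum gives $E\|\sum_iV_i\|\le Cw^2\log p$. Therefore $E\|N_B\|\le L_pk/p$. ∎

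### S6 | Proof of Theorem 2

Constants now depend on $(\kappa,M)$. By taking $c$ small, we may assume that $p$ is large, that $k\le\sqrt p$, and that Lemma 2 applies. Put $\epsilon=k^{3/2}/p$ and $\delta=p^{-1/16}$, so that $\epsilon\le\delta^4$.

Apply (3) to $\tilde\ell_1$ and $P^\perp\tilde\ell_x$. All blocks of size two vanish, since $B^TB=I_k$ and $P^\perp B=0$. The terms with $j\le2$ therefore sum to $1$ and $Q_B$, respectively.

By Lemma 1, a block with $i\ge3$ projected slots has $L^q$ norm at most
$$(Ciq)^{Ci}\epsilon\,\delta^{(i-4)_+}\le(Ciq)^{Ci}\delta^i .$$
The only other possible block is $P^\perp K_3[B^2]$. It occurs at most once, and its $L^q$ norm is at most $(Cq)^Ck/\sqrt p$.

For $j\ge3$, every nonzero term contains a block of the first kind. By Hölder's inequality and (F3), the term of order $j$ has $L^q$ norm at most $(Cjq)^{Cj}\epsilon\,\delta^{(j-6)_+}$. For fixed $q$ and large $p$, we have $(CJq)^C\delta\le1/2$. Summing over $3\le j\le J$ gives
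$$\|\tilde\ell_1-1\|_q+\|P^\perp\tilde\ell_x-Q_B\|_q\le C_q\epsilon,\qquad\|Q_B\|_q\le C_q. \tag{14}$$

Let $\mathcal E$ be the set where $|\tilde\ell_1-1|\le1/4$ and $|\ell_1-\tilde\ell_1|+|\ell_x-\tilde\ell_x|\le p^{-2}$. Lemma 2 and (14) with $q=160$ give $\mathbb Q(\mathcal E^c)\le Cp^{-40}$. By (2), $\mathbb P(\mathcal E^c)\le Cp^{-20}$. Since $E|e_B|^4+E|Q_B(S)|^4\le Cp^4$, the set $\mathcal E^c$ contributes $O(p^{-8})$ to the second moments below.

On $\mathcal E$, we have $\ell_1\ge1/2$ and $e_B=P^\perp\ell_x/\ell_1$. Hence
$$E[|e_B-Q_B(S)|^2;\mathcal E]=E_{\mathbb Q}\left[\frac{|P^\perp\ell_x-\ell_1Q_B|^2}{\ell_1};\mathcal E\right]\le C\|P^\perp\tilde\ell_x-Q_B\|_2^2+C\|\tilde\ell_1-1\|_4^2\|Q_B\|_4^2+Cp^{-4}.$$
By (14), this is at most $C\epsilon^2$, which proves the first claim.

Next, $\|\ell_1-1\|_2\le C\epsilon$, and $\|Q_B\|_4\le C\|Q_B\|_2$ by (F3). Therefore
$$E|Q_B(S)|^2=\{1+O(\epsilon)\}\|Q_B\|_2^2+O(p^{-8}).$$
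Also $2\|Q_B\|_2^2=E|K_3[B^2]|^2-E|K_3[B^3]|^2$, and the last term is $O(\epsilon^2)$ by Lemma 1.

For a symmetric matrix $T$, orthogonal invariance gives $E|B^TTB|^2=a|T|^2+b(\operatorname{tr}T)^2$. Taking $T=I$ and $T=e_1e_1^T$ gives
$$ap+bp^2=k,\qquad a+b=\frac{k(k+2)}{p(p+2)}.$$
Thus $a=k(k+1)/p^2+O(k^2/p^3)$ and $b=k/p^2+O(k^2/p^3)$. Now sum over $T=K_3[e_i]$. By (5), $\gamma_1=|K_3|^2$ and $\gamma_2=|\operatorname{tr}K_3|^2$ are $O(p)$, so
$$2\|Q_B\|_2^2=\frac{k(k+1)\gamma_1+k\gamma_2}{p^2}+O(\epsilon^2).$$
The remaining claims follow from the triangle inequality. ∎

### S7 | Proof of Theorem 3

Write $d_i=P_{ii}$ and $d=d_1$. The variable $d$ has the $\mathrm{Beta}(k/2,(p-k)/2)$ law. For $k\le p/2$ and fixed nonnegative integers $a,b$, it follows that $E[d^a(1-d)^b]\asymp(k/p)^a$. Each off-diagonal entry of $P$ is symmetrically distributed given the diagonal. For every vector $V$ that is a function of $(B,S)$, Cauchy–Schwarz gives
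$$E\operatorname{tr}N_B\ge\frac{(E\,V^TP^\perp X)^2}{E|V|^2}. \tag{15}$$

(a) The third and fourth cumulants of each coordinate are $2$ and $6$. Take $V_i=(PX)_i^2-d_i$. Then
$$E\,V^TP^\perp X=2E\sum_{i,j}P^\perp_{ij}P_{ij}^2=2pE[d^2(1-d)],\qquad E|V|^2\le8pEd^2 .$$
By (15), $E\operatorname{tr}N_B\ge ck^2/p$.

For the operator norm, take $g(S)=|S|^2$ in (1). Then $\beta_0=2(d_1,\ldots,d_p)^T$ and $\operatorname{Var}g\le8k$. With $\mathbf 1$ the vector of ones, $E\,\mathbf 1^TP^\perp\beta_0=2pE[d(1-d)]\ge ck$. Hence $E|P^\perp\beta_0|^2\ge ck^2/p$, and $E\|N_B\|\ge ck/p$.

For the covariance, we have
$$E\sum_i(D_B)_{ii}(PX)_i=2pE[d(1-d)^2]-E\sum_i(e_B)_i^2(PX)_i .$$
The first term is at least $ck$. By (F1), $\max_i|(PX)_i|\le C\log p$ with probability at least $1-p^{-20}$. Theorem 1 then bounds the second term in absolute value by $L_pk^2/p$. This is at most half the first term when $k\le p/L_p$. The left side is at most $E[\|D_B\|\sqrt p\,|PX|]\le(pk\,E\|D_B\|^2)^{1/2}$, which gives the claim.

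(b) Take $V_i=(PX)_i^3$, so that $E|V|^2\le CpEd^3\le Ck^3/p^2$. Given $d_i$, the vector $(P_{ij})_{j\ne i}$ is uniform on the sphere of squared radius $d_i(1-d_i)$ in $\mathbb R^{p-1}$. Therefore
$$-\tfrac56\,E\,V^TP^\perp X=E\sum_{i,j}P^\perp_{ij}P_{ij}^3=pE[d^3(1-d)]-\frac{3p}{p+1}E[d^2(1-d)^2].$$
By the formula for Beta moments, the right side equals
$$\frac{pE[d^2(1-d)]}{p+6}\left\{k+4-\frac{3(p-k+2)}{p+1}\right\}\ge c\,\frac{k^3}{p^2}.$$
Now apply (15). ∎

### S8 | Proof of Corollary 1

Take the set $\{\alpha:\|N_\alpha\|\le\omega\}$. It has probability at least $1-\eta$ by Markov's inequality and Theorem 1, or Theorem 2 for the cube. Bounded $p$ is covered by $N_\alpha\preceq I$.

Write $\beta_0/(\alpha^T\beta_0)=\alpha+tv$, where $t\ge0$ and $v$ is a unit vector orthogonal to $\alpha$. Since $(\alpha^T\beta_0)^2=\rho^2\operatorname{Var}\tau$, identity (1) gives $t^2\le\omega/\rho^2$. This is (a).

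Put $S=\alpha^TX$ and $V=v^TX$. The variable $g(S+tV)$ is a function of $\beta_0^TX$. By (F2), it is within $C\operatorname{Lip}(g)t$ of $\tau$ in $L^4$. Conditional expectation contracts $L^4$, so the same holds for $m$. The function $\nu-m$ is the $L^2$ projection of $\tau-m$ on the affine functions, so by (F2) the same holds for $\nu$. Finally, $\Omega_\nu-\Omega_\tau=E[\mathbf X\mathbf X^T(\tau-\nu)^2]$, and Cauchy–Schwarz gives (b).

For (c), suppose that $(s-s_0)g(s)\ge0$. The other case is symmetric. The rule $\operatorname{sign}(S+tV-s_0)$ is a threshold rule on $\beta_0^TX$. It incurs a loss only if $|S-s_0|\le t|V|$. Since $g(s_0)=0$, that loss is at most $\operatorname{Lip}(g)t|V|$. By (F2), the pair $(S,V)$ has density at most $Ce^{-c|y|}$ at $(s,y)$. Integration bounds the regret by $C\operatorname{Lip}(g)t^2$. ∎
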